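# Optimal Rates for Gradient-Based Distributed Time-Varying Quadratic Optimization with Drifting Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how well a network can follow the minimizer of a time-varying quadratic cost when each agent measures one exact gradient of its current local cost per step. The local costs may be nonconvex. Their sum is strongly convex with condition number $\kappa$, and its Hessian changes by a relative amount at most $\delta$ while a message crosses the graph, which has diameter $D$. Up to absolute factors, the optimal dimension-free time constant of deterministic protocols is

$$\tau=D\min\{\kappa,\ \sqrt\kappa+\kappa\delta^{1/3}+\kappa^{4/3}\delta^{2/3}\}.$$

It governs convergence to a fixed minimizer, and also the tracking error when the time derivative of the gradient at the minimizer is bounded. The upper bound uses a spanning tree, known problem constants, and an accelerated method that measures and cancels the first-order effect of the drift. The lower bound holds on every connected graph, for decision variables in $\ell^2$ and $\kappa$ above an absolute constant.

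## I. Introduction

Robots that follow a target, and sensors that localize it, minimize a sum of costs that is continually rebuilt from measurements. Continuous-time designs follow the minimizer exactly by combining gradient feedback with a feedforward term containing an inverse Hessian [2], [3]. Jiang, Wu and Wang [1] showed that only the sum of the costs needs to be strongly convex. Their agents average the local Hessians, and their gain must exceed a threshold proportional to a known bound $h_2$ on the rate at which these Hessians change.

Exchanging Hessians is expensive in high dimension, and in source seeking an agent may measure gradients without knowing its Hessian [4]. Moreover, $h_2$ enters [1] only through a sufficient condition. We therefore ask what a sampled network can achieve from gradients alone, and whether the drift of the curvature is a real obstacle.

For static costs the optimal time constant is of order $D\sqrt\kappa$ [5]–[8]. Recent work treats nonconvex or nonuniformly convex local costs, still with a static objective [9], [10]. For one agent and a minimizer moving at speed $V$, Madden, Becker and Dall'Anese [11] proved that gradient descent has error of order $\kappa V$ and that no first-order method beats $\sqrt\kappa V$. They attain the latter order by repeatedly querying an outdated cost, which is impossible when gradients are measurements of the present environment.

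Other results indicate that acceleration is fragile. It is lost when gradients satisfy only inequalities relative to the minimizer [12]. It survives sufficiently rare changes of the objective [13], whereas accelerated consensus can be defeated by changing few edges per step [14]. Numerical certificates for given algorithms under bounded parameter variation appear in [15]. To our knowledge, the optimal dependence on the size of the Hessian drift was not known.

The contributions are as follows.

(i) We give a protocol with time constant $O(\tau)$. Its new ingredient is a correction, computed from gradient differences, for the energy that the drift injects into an accelerated method.

(ii) We prove a matching lower bound in $\ell^2$, for large $\kappa$, against all deterministic protocols, with no limit on memory or message size. The optimal rate has four regimes. Acceleration begins to degrade at $\delta\asymp\kappa^{-3/2}$ and has disappeared at $\delta\asymp\kappa^{-1/2}$.

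(iii) In the same setting, we deduce that gradient descent is order-optimal for tracking general smooth strongly convex costs when only the current cost can be queried.

**Notations.** The space $\mathcal X$ is $\mathbb R^m$ or $\ell^2$, and $|\cdot|$ is the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

## II. Preliminaries and Problem Statement

### A. Preliminaries

**Assumption 1.** (Connectivity) The $N\ge2$ agents form a connected undirected graph of diameter $D$.

Agent $i$ has a cost $f_i(\cdot,t)$ on $\mathcal X$ for each real $t\ge0$. At each step $t=0,1,2,\dots$ it does three things:

1. It chooses a query point and receives $\nabla f_i(\cdot,t)$ at that point.
2. It announces an estimate $x_i(t)$.
3. It sends messages to its neighbors, who read them at step $t+1$.

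A *protocol* makes these choices deterministically from what the agent has received so far. It may depend on the graph and on the constants introduced below.

### B. Problem Definition

As in [1], let

$$f_i(x,t)=\tfrac12\langle x,H_i(t)x\rangle+\langle R_i(t),x\rangle+d_i(t),$$

where $H_i(t)$ is bounded and symmetric but possibly indefinite. Put $f=\sum_if_i$ and $H=\sum_iH_i$. The agents must follow $r^*(t)=\arg\min f(\cdot,t)$.

**Assumption 2.** (Global curvature) For all $t$, $h_1I\preceq H(t)\preceq LI$, where $h_1>0$.

**Assumption 3.** (Variation) For all $t,t'$, $|H(t)-H(t')|\le h_2|t-t'|$. The minimizer is Lipschitz in time, and $|H(t)\dot r^*(t)|\le\nu$ almost everywhere.

**Remark 1.** The vector $-H\dot r^*$ is the time derivative of the gradient at the minimizer. The assumptions made for quadratic costs in [1] imply Assumptions 2 and 3 with suitable constants. Note that $|\dot r^*|\le\nu/h_1$.

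Define $\kappa=L/h_1$, $\mu=1/\kappa$, $\delta=Dh_2/L$, and

$$\tau=D\min\{\kappa,\ \sqrt\kappa+\kappa\delta^{1/3}+\kappa^{4/3}\delta^{2/3}\}.\tag{1}$$

## III. Design Based on Aggregator and Optimizer

### A. Gradient Aggregator

As in [7], we aggregate along a rooted spanning tree of depth at most $D$. At step $2kD$ the root broadcasts a query point. All agents query it at step $t_k=(2k+1)D$, and the sum of their answers reaches the root by step $(2k+2)D$.

The $k$-th call therefore evaluates

$$G_k(x)=\nabla f(x,t_k)/L=\bar H_k(x-r_k),$$

where $\bar H_k=H(t_k)/L$ and $r_k=r^*(t_k)$. With $v=2D\nu/h_1$, we have

$$\begin{gathered}\mu I\preceq\bar H_k\preceq I,\qquad|\bar H_{k+1}-\bar H_k|\le2\delta,\\ |r_{k+1}-r_k|\le v,\qquad|\bar H_{k+1}(r_{k+1}-r_k)|\le(\mu+2\delta)v.\end{gathered}\tag{2}$$

For the last bound, integrate $H(t)\dot r^*+(H(t_{k+1})-H(t))\dot r^*$ over $[t_k,t_{k+1}]$.

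### B. Drift-Compensated Optimizer

The root works in blocks. For absolute constants $\epsilon,\beta\in(0,1/4]$, set

$$n=\Big\lfloor\min\Big\{\sqrt\kappa,\ \Big(\frac\beta\delta\Big)^{1/3},\ \Big(\frac{\beta^2}{\kappa\delta^2}\Big)^{1/3}\Big\}\Big\rfloor,\quad\gamma_j=\frac1{\epsilon^{-1}+\epsilon j},\quad\alpha_j=\frac{\epsilon^4}{\gamma_j^2},\tag{3}$$

with the convention $1/0=\infty$. Calls are numbered from zero within each block.

**Algorithm 1.** (One block, with input $\hat x$ and output $\hat x^+$)

If $n=0$, return $\hat x^+=\hat x-G_0(\hat x)$. Otherwise set $y_0=z_0=\hat x$ and $W_{-1}=W_n=0$. For $j=0,\dots,n$:

1. Call $G_{2j}(y_j)$. Put $g_j=\alpha_jG_{2j}(y_j)$ and $q_j=z_j-y_j$.
2. If $j<n$, put
$$z_{j+1}=z_j-\gamma_jg_j,\qquad y_{j+1}=y_j+\gamma_jq_j-2\gamma_j^2g_j,\qquad W_j=\alpha_j(2g_j+q_j).$$
3. With one further call, compute
$$Z_j=\mu\big[G_{2j+1}\big(y_j+\kappa(W_{j-1}-W_j)\big)-G_{2j}(y_j)\big].$$

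Return $\hat x^+=z_n-\hat Z$, where $\hat Z=\sum_{j=0}^nZ_j$.

The first block starts from zero, and each later block starts from the preceding output. Each agent announces the latest output broadcast to it.

The recursion for $(y_j,z_j)$ is of Nesterov type, with vanishing damping and a gradient correction [6], [16], [17]. The role of $\hat Z$ is as follows. If $e$ is the unknown error, the drift adds terms $\langle W_j,(\bar H_{2j+2}-\bar H_{2j})e\rangle$ to a Lyapunov function. Since Hessians are symmetric, their sum is $\langle Z,e\rangle$, where

$$Z=\sum_{j<n}(\bar H_{2j+2}-\bar H_{2j})W_j=\sum_{j=0}^n\bar H_{2j}(W_{j-1}-W_j).\tag{4}$$

Step 3 estimates $Z$, and subtracting it cancels these terms. For a constant matrix, a related use of symmetry underlies error-minimizing Krylov methods [18].

**Lemma 1.** The constants $\epsilon,\beta$ can be chosen so that, whenever (2) holds and $n\ge1$,

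$$|\hat x^+-r_{2n+2}|\le(1-cn^2/\kappa)\,|\hat x-r_0|+Cnv.$$

*Proof.* See Appendix B.

**Remark 2.** The protocol uses $h_1,L,h_2$ and the tree, but not $\nu$. The root stores a bounded number of vectors. The query points in Step 3 are probes and may lie far from the estimates.

## IV. Convergence Analysis

**Theorem 1.** Suppose Assumptions 1–3 hold. In every dimension, the protocol of Section III satisfies, for all agents $i$ and steps $t$,

$$|x_i(t)-r^*(t)|\le Ce^{-ct/\tau}|r^*(0)|+C\tau\nu/h_1.$$

*Proof.* See Appendix C.

Neither term can be improved beyond its constants.

**Theorem 2.** There is an absolute constant $\kappa_0$ with the following property. Let $\mathcal X=\ell^2$, let the graph satisfy Assumption 1, and let $\kappa\ge\kappa_0$ and $h_2\ge0$. For every protocol:

1. There are costs satisfying Assumptions 2 and 3, with a constant minimizer of norm one, such that for all $i$ and $t$,
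$$|x_i(t)-r^*|\ge ce^{-Ct/\tau}.$$
2. For every $\nu>0$, there are costs satisfying Assumptions 2 and 3 such that for all $i$ and $t$,
$$|x_i(t)-r^*(t)|\ge c\tau\nu/h_1.$$

In both cases each local Hessian has norm at most $L$ and is $h_2$-Lipschitz in time. The conclusions remain true if each agent may make any fixed number of successive queries per step.

*Proof.* See Appendix D.

The four regimes are shown below.

| Drift $\delta=Dh_2/L$ | Optimal time constant |
|---|---|
| $\delta\le\kappa^{-3/2}$ | $D\sqrt\kappa$ |
| $\kappa^{-3/2}\le\delta\le\kappa^{-1}$ | $D\kappa\delta^{1/3}$ |
| $\kappa^{-1}\le\delta\le\kappa^{-1/2}$ | $D\kappa^{4/3}\delta^{2/3}$ |
| $\delta\ge\kappa^{-1/2}$ | $D\kappa$ |

The proof of Theorem 2 uses three classical devices: a tridiagonal chain [6], its division between two distant agents [7], [8], and an adversarial choice of basis [5]. The new device is a diagonal and rank-one modification that travels with the last discovered coordinate. It lets the minimizer decay much more slowly along the chain without increasing the condition number.

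**Remark 3.** Both theorems hold for a single agent with $D=1$. For the lower bound, let two adjacent agents query the same point and exchange their answers. The proof allows $x_i(t)$ to depend on all answers obtained up to step $t$.

## V. Extensions: Non-Quadratic Cost Functions

**Assumption 4.** The $f_i(\cdot,t)$ are differentiable. Their sum is $h_1$-strongly convex with $L$-Lipschitz gradient, and its minimizer is $V$-Lipschitz in time.

**Corollary 1.** Under Assumptions 1 and 4, the protocol of Section III with $n=0$ satisfies

$$\limsup_{t\to\infty}|x_i(t)-r^*(t)|\le CD\kappa V.$$

For $\mathcal X=\ell^2$ and $\kappa\ge\kappa_0$, no protocol guarantees less than $cD\kappa V$, even on quadratic costs with $h_2=L/(D\sqrt\kappa)$.

*Proof.* See Appendix E.

Thus the order $\sqrt\kappa V$ obtained in [11] cannot be guaranteed by deterministic methods that query only the current cost, once per step.

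## VI. Examples

Both examples are analytical and ignore absolute constants.

**Example 1.** Let $\kappa=10^6$. For $\delta=10^{-9}$, $10^{-6}$ and $10^{-3}$, the optimal time constants are $10^3D$, $10^4D$ and $10^6D$. A relative change of one part in a thousand per network traversal already removes the benefit of acceleration.

**Example 2.** Suppose the sampling period is $T_s$ and the variation rates per unit of physical time are $\bar h_2$ and $\bar\nu$. Then $\delta=DT_s\bar h_2/L$ and $\nu=T_s\bar\nu$. The optimal error depends on the network only through the latency $DT_s$. Across the four regimes it grows as the power $1$, $4/3$, $5/3$ and $1$ of that latency.

If the agents instead know and exchange $H_i$ and $R_i$, the root can compute a minimizer that is $O(D)$ steps old. The error is then $O(DT_s\bar\nu/h_1)$, whatever the drift.

## VII. Conclusion

We have determined, up to absolute constants, the dimension-free convergence rate and tracking error of deterministic gradient-based protocols for distributed time-varying quadratic optimization. The Hessian drift affects both through the four-regime law (1). The analysis does not cover randomized protocols, noisy gradients or optimal rates in a fixed small dimension. For $\delta<\kappa^{-1/2}$, it also does not determine the optimal error when only $|\dot r^*|$, rather than $|H\dot r^*|$, is constrained.

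## Appendix

### A. Two Auxiliary Lemmas

The first lemma treats one step with a frozen cost. For a symmetric $A\succeq0$ and $\gamma>0$, define

$$\begin{aligned}P(g,q;A,\gamma)&=2|g|^2+2\langle g,q\rangle+|q|^2+2\langle q,Aq\rangle-4\gamma\langle g,Aq\rangle,\\ M^2&=|g|^2+|q|^2+\langle q,Aq\rangle,\\ E&=\gamma M^2+\gamma^2\big(\langle g,Ag\rangle+\langle q,Aq\rangle+|Aq|^2\big).\end{aligned}$$

If $\gamma^2|A|\le1/4$, then $P\ge0$, and each of its five terms is at most $CM^2$ in absolute value.

**Lemma 2.** There is an absolute $\epsilon_0>0$ such that the following holds when $\gamma\le\epsilon_0$ and $\gamma^2|A|\le\epsilon_0^2$. Given $e,q$, put $g=Ae$, $z=e+q$, and

$$z^+=z-\gamma g,\quad e^+=e+\gamma q-2\gamma^2g,\quad q^+=z^+-e^+,\quad g^+=Ae^+.$$

Let $P^+,M^+$ be evaluated at $(g^+,q^+)$. Then $M^+\le CM$,

$$|g^+-g|+|q^+-q|+\gamma|Aq^+|\le C\sqrt E,\tag{5}$$

$$|z^+|^2+P^+\le|z|^2+P-\gamma\langle z,Az\rangle-E/4.\tag{6}$$

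*Proof.* By the spectral theorem, it suffices to treat a scalar $A=a\ge0$. Put $u=\sqrt a\,q$ and $\sigma=\gamma\sqrt a$. Then $\sigma q=\gamma u$, $M^2=g^2+q^2+u^2$ and $E=(\gamma+\sigma^2)M^2$. The increments are

$$\Delta g=\sigma u-2\sigma^2g,\quad\Delta q=-\gamma(g+q)+2\gamma^2g,\quad\Delta u=-\sigma g-\gamma u+2\gamma\sigma g.$$

They give $M^+\le CM$ and (5).

Write $\approx$ for equality up to $O(\gamma^2+\gamma\sigma+\sigma^3)M^2$, which is $O(\epsilon_0)E$. Expansion gives

$$\begin{aligned}\Delta(g^2+u^2)&\approx-2\gamma u^2+\sigma^2(u^2-3g^2),&\Delta(\sigma gu)&\approx\sigma^2(u^2-g^2),\\ \Delta(2gq+q^2)&\approx2\gamma u^2-2\gamma(g+q)^2,&\Delta(z^2)&\approx\gamma(u^2-ae^2-az^2).\end{aligned}$$

Since $P=2(g^2+u^2)+2gq+q^2-4\sigma gu$, it follows that

$$\Delta(z^2+P)\approx-\gamma az^2-\gamma\big[ae^2+u^2+2(g+q)^2\big]-2\sigma^2(g^2+u^2).$$

The bracket is at least $M^2/2$, because

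$$M^2=(g+q)^2-2aeq+u^2\le(g+q)^2+ae^2+2u^2.$$

Also $\sigma^2q^2=\gamma^2u^2\approx0$. Hence $\Delta(z^2+P)\le-\gamma az^2-E/2+C\epsilon_0E$, which proves (6) for small $\epsilon_0$. ∎

The second lemma constructs the hard costs. On $\ell^2(\mathbb Z)$, let $(\Lambda x)_j=2x_j-x_{j-1}-x_{j+1}$.

**Lemma 3.** Let $n\ge2$ be real and let $0<\eta\le1/n$. Choose type I, type II, or, if $\eta=1/n$, type 0. Choose also the fixed or the moving case. There are symmetric operators $K(s)$ and vectors $\zeta(s)\in\ell^2(\mathbb Z)$, for $s\ge0$, with the following properties.

(a) $K(s)$ is the sum of $\Lambda$, a diagonal operator, and a multiple of $bb^\top$, where $b$ is supported on $j>s-1$. The vector $K(s)\zeta(s)$ is supported on $j<s+1$.

(b) $c_0(\eta/n)I\preceq K(s)\preceq C_0I$, for absolute constants $c_0>0$ and $C_0\ge2$.

(c) $K$ is constant for type 0, $Cn^{-3}$-Lipschitz for type I, and $C\sqrt\eta\,n^{-2}$-Lipschitz for type II.

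(d) In the fixed case, $\zeta_j=e^{-\eta j}\mathbf 1_{j\ge0}$. In the moving case, $\zeta$ is continuously differentiable, $\zeta_j(s)\ge e^{-\eta(j-s)}$ for $j\ge s$, and $|K\zeta'|\le C\eta^{3/2}/n$.

*Proof.* We first treat types I and II.

*(1) Profiles.* We choose functions $\phi,p,\chi$ on $\mathbb R$ such that

$$\phi(y+1)-2\phi(y)+\phi(y-1)=p(y)\big(\phi(y)-\chi(y)\big).\tag{7}$$

For type I, put $T=\tanh(y/n)$, $\theta=\tanh(1/n)$, and

$$\phi=\frac{1+T}2,\qquad\chi=\mathbf 1_{y>0},\qquad p=\frac{2\theta^2|T|(1+|T|)}{1-\theta^2T^2}.$$

The addition formula for $\tanh$ gives (7). Since $p(0)=0$, both $p$ and $p\chi$ are Lipschitz, with derivatives bounded by $Cn^{-3}e^{-|y|/n}$.

For type II, put $p\equiv2\cosh(1/n)-2$. For $y\le0$, put

$$\phi(y)=\tfrac12e^{y/n},\qquad\chi(y)=\big[\cosh\big(\max\{y+1,0\}/n\big)-1\big]/p.$$

Extend these by $\phi(y)=1-\phi(-y)$ and $\chi(y)=1-\chi(-y)$. Substitution gives (7), and $|(p\chi)'|\le Cn^{-2}\mathbf 1_{|y|\le1}$.

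Both types satisfy the following bounds:

- $0\le\chi\le1$, with $\chi=0$ for $y\le-1$ and $\chi=1$ for $y\ge1$.
- $0\le p\le Cn^{-2}$, with $p\ge cn^{-2}$ for $|y|\ge n$.
- $\phi$ increases from $0$ to $1$, with $\phi(0)=1/2$ and $\phi'\le Cn^{-1}e^{-|y|/n}$.

Let $\omega\equiv1$ in the fixed case and $\omega=\phi$ in the moving case. Define

$$\rho(y)=\exp\Big(-\eta\int_0^y\omega\Big),\qquad F(y)=\frac{\rho(y+1)+\rho(y-1)}{\rho(y)}-2.$$

Then $\rho\asymp1$ on $[-3n,3n]$, and $e^{-\eta y}\le\rho(y)\le e^{-\eta y/2}$ for $y\ge0$. In the moving case, $\rho\le C$ everywhere.

*(2) Definition and supports.* For a profile, a subscript $j$ means evaluation at $y=j-s$. Set

$$b_j=p_j\chi_j\rho_j,\qquad B=\sum_jp_j\chi_j\rho_j^2,\qquad K(s)=\Lambda+\operatorname{diag}(F_j+p_j)-\frac{bb^\top}B.$$

The bounds above and $\eta n\le1$ give

$$B\asymp n^{-2}\eta^{-1},\qquad|b|\le Cn^{-2}\eta^{-1/2}.\tag{8}$$

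Applied coordinatewise to the sequence $(\rho_j)$, the operator $K(s)$ gives $p_j(1-\chi_j)\rho_j$. This vanishes for $j\ge s+1$.

In the moving case, define

$$\zeta_j(s)=\rho(j-s)-\rho(j)\mathbf 1_{j<0}.\tag{9}$$

This sequence decays exponentially in both directions. In either case, $\zeta(s)$ differs from a multiple of $(\rho_j)$ only on $j<0$, where $b$ vanishes. This proves (a).

*(3) Spectrum.* The upper bound in (b) follows from (8). For finitely supported $x$, put $u_j=x_j/\rho_j$ and $\bar u=\langle b,x\rangle/B$. Then $J=\langle x,Kx\rangle$ equals

$$\sum_j\rho_j\rho_{j+1}(u_{j+1}-u_j)^2+\sum_jp_j(1-\chi_j)x_j^2+\sum_jp_j\chi_j\rho_j^2(u_j-\bar u)^2.\tag{10}$$

By the second sum, some site with $y\in[-2n,-n]$ has $u_j^2\le CnJ$. By the third, some site with $y\in[n,2n]$ has $(u_j-\bar u)^2\le CnJ$. By the first sum and Cauchy–Schwarz, $u$ oscillates by at most $C\sqrt{nJ}$ on $|y|\le2n$. Therefore

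$$\bar u^2\le CnJ,\qquad\sum_{|y|\le2n}x_j^2\le Cn^2J.$$

Equation (10) also gives

$$\sum_{y\le-n}x_j^2\le Cn^2J,\qquad\sum_{y\ge n}x_j^2\le Cn^2J+C\bar u^2/\eta.$$

Since $n\le1/\eta$, we obtain $|x|^2\le C(n/\eta)J$. This proves (b).

*(4) Drift.* In the fixed case $F$ is constant. In the moving case, differentiation and (7) give

$$|F'|\le\eta\,|\phi(y+1)-2\phi(y)+\phi(y-1)|+C\eta^2/n\le C\eta n^{-2}.$$

Let $d$ be the $\ell^2$ norm of the sequence $(p\chi)'_j\rho_j$. Then $d\le Cn^{-5/2}$ for type I and $d\le Cn^{-2}$ for type II. For almost every $s$,

$$|\partial_sb|\le d+\eta|b|,\qquad|\partial_sB|\le Cn^{-2}+2\eta B\le C\eta B.$$

By (8),

$$|\partial_sK|\le\sup|p'|+C\sqrt\eta\,d+C\eta n^{-2}.$$

This proves (c), because $\eta\le1/n$ and $p'=0$ for type II.

*(5) Motion.* In the moving case, $\zeta'=\eta\psi$ with $\psi_j=\phi_j\rho_j$. Put $\bar\phi=\langle b,\psi\rangle/B$. Using (7),

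$$(K\psi)_j=(1-\bar\phi)b_j-(\rho_{j+1}-\rho_j)(\phi_{j+1}-\phi_j)-(\rho_j-\rho_{j-1})(\phi_j-\phi_{j-1}).$$

Here

$$0\le1-\bar\phi=B^{-1}\sum_jp_j\chi_j\rho_j^2(1-\phi_j)\le C\eta n.$$

The last two terms of $(K\psi)_j$ are $O(\eta n^{-1}e^{-|y|/n})$. Hence

$$|K\psi|\le C\sqrt\eta/n+C\eta/\sqrt n\le C\sqrt\eta/n,$$

which proves (d).

*(6) Type 0.* Take $K=\Lambda+(2\cosh\eta-2)I$, which satisfies (b) and (c). In the moving case, let $\omega=1$ on $y\ge0$ and $\omega=e^{-\eta^2y^2}$ on $y<0$. Define $\rho$ as before and $\zeta$ by (9). Property (a) holds because $K$ annihilates the sequence $e^{-\eta j}$ coordinatewise.

Finally, $\zeta_j'=\eta\Psi(\eta(j-s))$ for a fixed function $\Psi$ with Lipschitz derivative and $|\Psi(y)|+|\Psi''(y)|\le Ce^{-|y|}$. Thus $|K\zeta'|\le C\eta^{5/2}=C\eta^{3/2}/n$. ∎

### B. Proof of Lemma 1

Translate so that $r_0=0$. By (3),

$$\mu n^2\le1,\qquad n^3\delta\le\beta,\qquad n^{5/2}\delta\le\beta n\sqrt\mu.\tag{11}$$

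Within the block, $|r_k|\le kv$. Hence (2) and (11) give

$$\big|G_{k+1}(x)-G_k(x)-(\bar H_{k+1}-\bar H_k)x\big|\le(\mu+Cn\delta)v\le Cv/n^2.\tag{12}$$

*(1) One iteration.* Put $A_j=\alpha_j\bar H_{2j}$, and let $P_j,M_j,E_j$ correspond to $(g_j,q_j;A_j,\gamma_j)$. For $j<n$, define

$$\tilde z_j=z_j-r_{2j},\qquad w_j=2g_j+q_j,\qquad\xi_j=\alpha_j\big[G_{2j+2}(y_{j+1})-G_{2j}(y_{j+1})\big].$$

For small $\epsilon$, Lemma 2 applies with $e=y_j-r_{2j}$. We have

$$q_{j+1}=q^+,\qquad g_{j+1}=\frac{\alpha_{j+1}}{\alpha_j}(g^+ +\xi_j).$$

We pass from $P^+$ to $P_{j+1}$ in three changes.

- Replace $g^+$ by $g^++\xi_j$. By (5), this adds $2\langle w_j,\xi_j\rangle+O(\sqrt{E_j}\,|\xi_j|+|\xi_j|^2)$.
- Replace $A_j$ by $\alpha_j\bar H_{2j+2}$. Their difference has norm at most $4\delta\alpha_j\le\epsilon\gamma_j$, since $\gamma_j^{-1}\le n/\epsilon$ and $n^3\delta\le1/4$. This adds $O(\epsilon\gamma_j)(M_j^2+|\xi_j|^2)$.
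- Replace $\alpha_j,\gamma_j$ by $\alpha_{j+1},\gamma_{j+1}$. Since $\gamma_j/\gamma_{j+1}=1+\epsilon\gamma_j$, each term of $P$ is multiplied by $1+O(\epsilon\gamma_j)$. This again adds $O(\epsilon\gamma_j)(M_j^2+|\xi_j|^2)$.

The implied constants do not depend on $\epsilon$. We can therefore fix $\epsilon$ so small that

$$|z_{j+1}-r_{2j}|^2+P_{j+1}\le|\tilde z_j|^2+P_j-\gamma_j\langle\tilde z_j,A_j\tilde z_j\rangle-\tfrac18E_j+2\langle w_j,\xi_j\rangle+C|\xi_j|^2.\tag{13}$$

From now on $\gamma_j^{-1}\asymp j+1$ and $\alpha_j\le Cn^2$. The constants do not depend on $\beta$, which is fixed at the end. Sums run over $0\le j<n$ unless indicated otherwise. Put

$$Q^2=\sum E_j,\qquad S^2=Q^2+\mu n^2|z_n|^2,\qquad\Omega=(S+nv)(\beta S+nv).$$

*(2) The drift terms.* Cauchy–Schwarz gives

$$\sum M_j\le CnQ,\qquad|z_j-z_n|\le\sum_{j\le l<n}\gamma_l|g_l|\le\sqrt{n\gamma_j}\,Q.\tag{14}$$

Since $|q_{j+1}|\le CM_j$, it follows that

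$$\sum\gamma_j^{-1}|y_{j+1}-z_n|^2\le Cn^2Q^2.\tag{15}$$

Write $\xi_j=\alpha_j(\bar H_{2j+2}-\bar H_{2j})z_n+\xi_j'$. By (12), $|\xi_j'|\le C(n^2\delta|y_{j+1}-z_n|+v)$. Thus (11) and (15) give

$$\sum\gamma_j^{-1}|\xi_j'|^2\le C(\beta Q+nv)^2,\qquad\sum|\xi_j|^2\le C(\beta S+nv)^2.\tag{16}$$

We have $\sum\gamma_j|w_j|^2\le CQ^2$. Using this, the symmetry of the Hessians, and (4), we obtain

$$\sum\langle w_j,\xi_j\rangle\le\langle Z,z_n\rangle+C\Omega,\qquad|Z|\le Cn^2\delta\sum M_j\le C\beta Q.\tag{17}$$

*(3) Summation.* Since $q_0=0$, $\alpha_0=\epsilon^2$ and $\gamma_0=\epsilon\le1/4$,

$$P_0=2|A_0\tilde z_0|^2\le\tfrac12\gamma_0\langle\tilde z_0,A_0\tilde z_0\rangle.$$

Also,

$$|z_{j+1}-r_{2j}|^2-|\tilde z_j|^2=|z_{j+1}|^2-|z_j|^2+2\gamma_j\langle g_j,r_{2j}\rangle,$$

and $\sum\gamma_j|g_j||r_{2j}|\le CnvQ$ by (14). Sum (13), and use $P_n\ge0$, (16) and (17). The result is

$$|z_n-Z|^2+\tfrac18Q^2+c\mu\sum\gamma_j^{-1}|\tilde z_j|^2\le|\hat x|^2+C\Omega.\tag{18}$$

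By (14), $|z_n|^2\le3(|\tilde z_j|^2+4n^2v^2+n\gamma_jQ^2)$. Multiply by $\mu/\gamma_j$, sum over $j$, and use $\mu n^2\le1$. This gives

$$\mu n^2|z_n|^2\le C\Big(\mu\sum\gamma_j^{-1}|\tilde z_j|^2+n^2v^2+Q^2\Big).$$

Consequently, (18) implies

$$|z_n-Z|^2+cS^2\le|\hat x|^2+C\Omega.\tag{19}$$

*(4) Accuracy of the correction.* By (4) and Step 3 of Algorithm 1,

$$\hat Z-Z=\sum_{j=0}^n(\bar H_{2j+1}-\bar H_{2j})(W_{j-1}-W_j)+\mu\sum_{j=0}^n\big[G_{2j+1}(y_j)-G_{2j}(y_j)\big].\tag{20}$$

By (5) and the formula for $g_{j+1}$, we have

$$|W_{j+1}-W_j|\le Cn^2\big(\sqrt{E_j}+|\xi_j|\big),\qquad0\le j\le n-2.$$

Moreover, $|W_0|\le CQ$. The final increment $|W_{n-1}|$ is at most the sum of the preceding ones. By (16), the sum of all increments is therefore at most $Cn^{5/2}(S+nv)$. By (11), the first sum in (20) has norm at most $C\beta n\sqrt\mu\,(S+nv)$.

Equations (14) and (15) give $|y_j|\le|z_n|+CnQ$. By (12), the second term of (20) has norm at most $C\mu(n\delta|z_n|+n^2\delta Q+v)$. Using (11) again,

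$$|\hat Z-Z|\le Cn\sqrt\mu\,(\beta S+nv).\tag{21}$$

*(5) Conclusion.* By (17), $n\sqrt\mu\,|z_n-Z|\le CS$. Together with (19) and (21), this gives

$$|\hat x^+|^2+cS^2\le|\hat x|^2+C\Omega,\qquad n\sqrt\mu\,|\hat x^+|\le C(S+nv).$$

Fix $\beta$ so small that, by Young's inequality, the term $C\Omega$ is at most half of $cS^2$ plus $Cn^2v^2$. Then

$$(1+c\mu n^2)|\hat x^+|^2\le|\hat x|^2+Cn^2v^2.$$

Take square roots and use $|r_{2n+2}|\le4nv$. ∎

### C. Proof of Theorem 1

Put $\bar n=\max\{n,1\}$. By (1) and (3), $\tau\asymp D\kappa/\bar n$. A block lasts $T_0\asymp D\bar n$ steps, so $T_0/\tau\asymp\bar n^2/\kappa\le1$.

Let $\hat x_l$ be the input of block $l$, and put $e_l=|\hat x_l-r^*(lT_0+D)|$. We have

$$e_{l+1}\le(1-c\bar n^2/\kappa)e_l+C\bar nv.$$

For $n\ge1$ this is Lemma 1. For $n=0$ it follows from $|I-\bar H_k|\le1-\mu$. Since $e_0\le|r^*(0)|+v$,

$$e_l\le e^{-clT_0/\tau}|r^*(0)|+C\kappa v/\bar n.$$

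An announced estimate is at most $CT_0$ steps old, and in that time the minimizer moves by at most $CT_0\nu/h_1$. The claim follows from $T_0\le C\tau$ and $v=2D\nu/h_1$. ∎

### D. Proof of Theorem 2

*(1) Parameters.* Put $C_1=C_0/c_0$ and $\kappa_0=4C_1$. For a large absolute constant $C_2$, set

$$n=\min\Big\{\sqrt{\kappa/C_1},\ \max\big\{2,\ C_2\min\{\delta^{-1/3},(\kappa\delta^2)^{-1/3}\}\big\}\Big\},\qquad\eta=\frac{C_1n}\kappa.$$

Then $n\ge2$, $\eta n\le1$ and $D/\eta\asymp\tau$.

If $\eta n=1$, use type 0 in Lemma 3. Otherwise, use type I when $\kappa\delta\le1$ and type II when $\kappa\delta>1$. By Lemma 3(c), $K$ is $(\delta/5)$-Lipschitz if $C_2$ is large enough.

*(2) Costs.* Let agents 1 and 2 be at distance $D$, and give all other agents zero cost. Put $s(t)=5t/D$. Define $\Lambda_2$ by

$$\langle x,\Lambda_2x\rangle=\sum_{j\text{ even}}(x_{j+1}-x_j)^2.$$

Let $U:\ell^2(\mathbb Z)\to\mathcal X$ be an isometry, whose columns $o_j$ are chosen below. For a scale $\lambda>0$, put

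$$\begin{aligned}H_1(t)&=\frac L{C_0}U\big(K(s(t))-\Lambda_2\big)U^\top+L(I-UU^\top),&R_1&=0,\\ H_2&=\frac L{C_0}U\Lambda_2U^\top,&R_2(t)&=-\frac{\lambda L}{C_0}UK(s(t))\zeta(s(t)).\end{aligned}$$

Then $r^*(t)=\lambda U\zeta(s(t))$. Lemma 3(b) gives Assumption 2 and $|H_i|\le L$. The local and global Hessians are Lipschitz with constant at most $L\delta/D=h_2$.

*(3) Information.* Let $\ell(t)$ be the least odd integer that is at least $s(t)+1$. Assign *level* $\ell(t)$ to agent 2's queries at step $t$ and to all estimates at that step. Assign level $\ell(t-D)+1$ to agent 1's queries at step $t$. Since $\ell(t)<s(t)+3$,

$$\ell(t-D)+1<s(t)-1<\ell(t).\tag{22}$$

Two facts follow.

First, suppose a query of level $k$ is orthogonal to every $o_j$ with $j>k$. Then its answer is determined by the query and the vectors $o_j$ with $j\le k$. To see this, let $\mathcal V_k$ be the space of sequences supported on $j\le k$.

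- For agent 2, $k$ is odd, so $\Lambda_2$ preserves $\mathcal V_k$. Also $K\zeta\in\mathcal V_k$ by Lemma 3(a).
- For agent 1, $k$ is even, so $\Lambda-\Lambda_2$ preserves $\mathcal V_k$. The diagonal part of $K$ preserves it too, and the rank-one part annihilates it by (22).

Second, a query or estimate of level $k$ depends only on answers of level at most $k$. Indeed, agent 1's queries at step $t$ can depend on agent 2's answers only up to step $t-D$. The other cases follow from (22).

We now choose $U$. All levels are at least $-2$. Fix orthonormal vectors $o_j$, $j\le-3$, with infinite-dimensional orthogonal complement. For $k=-2,-1,\dots$, proceed as follows:

1. Choose a unit vector $o_k$ orthogonal to the preceding $o_j$ and to the finitely many queries and estimates of lower level.
2. Generate the queries and estimates of level $k$ in chronological order, answering each query by the first fact.

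The second fact makes this procedure well defined. The later choices of $o_j$ make every answer correct. By induction on time, the procedure reproduces the actual run on the resulting costs.

Every $x_i(t)$ is therefore orthogonal to $o_j$ for $j>\ell(t)$. Hence

$$|x_i(t)-r^*(t)|^2\ge\lambda^2\sum_{j\ge s(t)+3}\zeta_j(s(t))^2.\tag{23}$$

*(4) The two bounds.* In the fixed case, choose $\lambda=1/|\zeta|$. Then (23) gives

$$|x_i(t)-r^*|\ge e^{-\eta(s(t)+4)}\ge ce^{-Ct/\tau}.$$

In the moving case, (23) and Lemma 3(d) give an error of at least $c\lambda/\sqrt\eta$. Moreover, since $L\eta/n=C_1h_1$,

$$|H\dot r^*|\le C\lambda\frac LD\frac{\eta^{3/2}}n\le C\lambda h_1\frac{\sqrt\eta}D.$$

Thus Assumption 3 holds with $\lambda=c\nu D/(h_1\sqrt\eta)$. The error is then at least $c(D/\eta)\nu/h_1\ge c\tau\nu/h_1$. ∎

### E. Proof of Corollary 1

For an $h_1$-strongly convex function with $L$-Lipschitz gradient, a gradient step of size $1/L$ contracts distances by the factor $1-1/\kappa$. Appendix C therefore applies with $n=0$ and $v=2DV$, which gives the upper bound.

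For the lower bound, apply part 2 of Theorem 2 with $\nu=h_1V$ and $h_2=L/(D\sqrt\kappa)$. Then $|\dot r^*|\le V$, $\delta=\kappa^{-1/2}$ and $\tau=D\kappa$. ∎

## References

[1] L. Jiang, Z.-G. Wu, and L. Wang, "Distributed adaptive time-varying optimization with global asymptotic convergence," arXiv:2407.20897, 2024.

[2] S. Rahili and W. Ren, "Distributed continuous-time convex optimization with time-varying cost functions," *IEEE Trans. Autom. Control*, vol. 62, no. 4, 2017.

[3] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, "Time-varying convex optimization: Time-structured algorithms and applications," *Proc. IEEE*, vol. 108, no. 11, 2020.

[4] L. Jiang, Z.-G. Wu, and L. Wang, "Distributed continuous-time optimization with uncertain time-varying quadratic cost functions," arXiv:2310.13541, 2023.

[5] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

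[6] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[8] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[9] Z. Liu and B. K. H. Low, "Decentralized sum-of-nonconvex optimization," arXiv:2402.02356, 2024.

[10] D. Yarmoshik and M. Klimenko, "A communication complexity lower bound for nonuniformly convex consensus optimization," arXiv:2606.12675, 2026.

[11] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," *J. Optim. Theory Appl.*, vol. 189, 2021.

[12] C. Guille-Escuret et al., "Gradient descent is optimal under lower restricted secant inequality and upper error bound," in *Proc. NeurIPS*, 2022.

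[13] A. Rogozin, C. A. Uribe, A. Gasnikov, N. Malkovsky, and A. Nedić, "Optimal distributed convex optimization on slowly time-varying graphs," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 2, 2020.

[14] D. Metelev, A. Rogozin, D. Kovalev, and A. Gasnikov, "Is consensus acceleration possible in decentralized optimization over slowly time-varying networks?" in *Proc. ICML*, 2023.

[15] F. Jakob and A. Iannelli, "A linear parameter-varying framework for the analysis of time-varying optimization algorithms," arXiv preprint, 2025.

[16] W. Su, S. Boyd, and E. J. Candès, "A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights," *J. Mach. Learn. Res.*, vol. 17, 2016.

[17] B. Shi, S. S. Du, M. I. Jordan, and W. J. Su, "Understanding the acceleration phenomenon via high-resolution differential equations," *Math. Program.*, vol. 195, 2022.

[18] C. C. Paige and M. A. Saunders, "Solution of sparse indefinite systems of linear equations," *SIAM J. Numer. Anal.*, vol. 12, no. 4, 1975.
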